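# Tractable Fleets for Demand Selection with Emission Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shortcut problem asks which deliveries to drop from fixed vehicle routes in order to meet an emission quota at minimum cost. Najar, Barth and Strozecki solved it in polynomial time for a bounded number $t$ of vehicle types, and asked whether it is fixed-parameter tractable in $t$. We show that tractability is decided by the number $r\le t$ of distinct cost-to-emission ratios. If $r$ is bounded, the problem is polynomial. On every recursively enumerable family of fleets where $r$ is unbounded, it is W[1]-hard in $t$, which answers the question. We also lower the exponent of the running time from about $t$ to $\lceil r/2\rceil$, and prove that the best possible exponent is essentially within a factor of two of that of $t$-SUM. Finally, no restriction on the fleet is needed after a small random perturbation of the cost factors.

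## 1 Introduction

A carrier subject to an emission quota may find that its planned routes pollute too much. A quick remedy is to keep the routes and skip some stops. The right stops to skip depend on the fleet, because a kilometre saved by a diesel van and a kilometre saved by an electric van affect cost and emissions differently.

Najar, Barth and Strozecki [1] formalized this task as the **Shortcut** problem. In this paper, we determine the fleets for which it can be solved efficiently.

**Related Works.** The main theorem of [1] places Shortcut in P when the number $t$ of vehicle types is fixed. The stated running time is $O(\binom kt kd^2)$, for $d$ destinations and omitted quantity $k$. The same paper proves NP-hardness for unbounded $t$ and leaves fixed-parameter tractability in $t$ open. We know of no later result on this question.

Shortcut is close to multiple-choice knapsack, which is W[1]-hard in the number of classes [2]. Kulik and Shachnai [3] encode a sum equation by two opposing knapsack inequalities. Bringmann, Kulik and Węgrzycki [4] apply meet in the middle [5] to vector knapsack and prove that approximating it in dimension two is equivalent to $m$-SUM. We use these ideas, but the known reductions do not settle our problem. They give each item its own trade-off between two resources, whereas all the savings of one vehicle type are proportional.

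The problem $m$-SUM is W[1]-hard [6,7]. Its classical exponent $\lceil m/2\rceil$ was recently improved by a small amount for odd $m$ [8,9]. A refutation of the Exponential Time Hypothesis has also been announced [10]. We do not use that hypothesis, and the conjecture $\mathrm{FPT}\ne\mathrm{W}[1]$ remains open [11]. The form of our classification follows Grohe's dichotomy for homomorphism problems [12].

**Our Contributions.** Our main result (Theorem 3) replaces the sufficient condition of [1] by a necessary and sufficient one. Unless $\mathrm{FPT}=\mathrm{W}[1]$, a recursively enumerable family of fleets is tractable exactly when its number $r$ of cost-to-emission ratios is bounded. The hardness part holds whatever the values of the ratios are.

For fixed $r$, our algorithm uses $O(kd^2+k^{\lceil r/2\rceil}\log k)$ operations, regardless of the number of types (Theorem 1). We relate the optimal exponent to that of $m$-SUM in both directions (Theorem 4). We also solve Shortcut in polynomial time for arbitrary fleets, with high probability, when the cost factors are slightly perturbed (Theorem 2).

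## 2 Problem Setting

We follow the notation of [1] and write $[n]=\{1,\dots,n\}$. The hub is $0$, and each destination $i\in[d]$ has a positive integer quantity $q(i)$. Distances are given by a nonnegative rational matrix $D$ with zero diagonal.

A **routing** $R$ gives each vehicle $v$ a route $R_v$ from the hub to the hub, possibly empty. We assume that each destination lies on exactly one route. A **subrouting** $R'$ deletes some destinations and keeps the order of the others. The total quantity deleted is $\mathrm{Oq}(R')$. Deletions never violate a capacity, so capacities play no role and are left unrestricted.

The **type** of a vehicle is its pair $(Ef_v,Cf_v)$ of nonnegative rational emission and cost factors. We set
$$\mathrm{em}(R)=\sum_v Ef_v\,\mathrm{len}(R_v),\qquad \mathrm{cost}(R)=\sum_v Cf_v\,\mathrm{len}(R_v).$$
Given $R$, a quota $Q$ and an integer $k$, **Shortcut** asks for a cheapest subrouting $R'$ with $\mathrm{em}(R')\le Q$ and $\mathrm{Oq}(R')\le k$, if one exists. The decision version also has a cost bound $C$.

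Quantities are written in unary, and in running times we assume $1\le k\le\sum_i q(i)$. The theorem of [1] needs the same convention. Indeed, take one vehicle and $D[i,j]=a_i+a_j$ for $i\ne j$, with $a_0=0$. Deleting $i$ saves length $2a_i$, so with binary quantities feasibility is already Knapsack.

**Ratios.** We exclude the type $(0,0)$, whose routes can be left untouched. The **weight** and the **ratio** of a vehicle are
$$w_v=Ef_v+Cf_v,\qquad \rho_v=Cf_v/w_v\in[0,1].$$
A route of **weighted length** $y=w_v\,\mathrm{len}(R_v)$ has cost $\rho_vy$ and emission $(1-\rho_v)y$. We write $t$ for the number of distinct types and $r$ for the number of distinct ratios.

A **catalogue** is a finite set of types. For a family $\mathcal F$ of catalogues, Shortcut$(\mathcal F)$ is the restriction to instances whose set of types belongs to $\mathcal F$.

**Sums.** An instance of **$m$-SUM** consists of $m$ nonempty lists of at most $n$ integers, each of at most $B$ bits. The question is whether one can choose an entry from each list so that the total is zero.

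## 3 Methods for Solving Shortcut

Vehicles with empty routes are discarded while reading the input.

### 3.1 Dynamic Programming

The dynamic program of [1] handles vehicles of one type together. With weighted lengths, it can handle all the vehicles of one ratio.

Let $\rho_1,\dots,\rho_r$ be the ratios. For $0\le l\le k$, let $Y_i(l)$ be the least total weighted length of the routes of ratio $\rho_i$ after deleting quantity at most $l$ from them.

To compute $Y_i$, concatenate these routes, identifying the last position of each with the first position of the next. Draw an arc from each position to every later position on the same route $R_v$. Its weight is $w_v$ times the distance between its ends. Its consumption is the total quantity strictly between them. Paths from the first to the last position are exactly the subroutings of these routes.

Set $\mathrm{Val}(\text{first},l)=0$ and
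$$\mathrm{Val}(b,l)=\min_{(a,b)}\big(\mathrm{Val}(a,\,l-\mathrm{consumption}(a,b))+\mathrm{weight}(a,b)\big),$$
where the minimum is over arcs of consumption at most $l$. Then $Y_i(l)=\mathrm{Val}(\text{last},l)$. There are $O(d^2)$ arcs over all ratios, so all tables take $O(kd^2)$ operations. Back pointers give the corresponding subroutings.

Within one ratio, minimizing weighted length minimizes both cost and emission. Hence Shortcut is equivalent to
$$\min\sum_{i=1}^r\rho_iY_i(l_i)\quad\text{subject to}\quad\sum_{i=1}^r(1-\rho_i)Y_i(l_i)\le Q,\qquad\sum_{i=1}^r l_i=k.\tag{1}$$
Equality can be imposed in the last constraint because each $Y_i$ is nonincreasing.

### 3.2 Meet in the Middle

Split the ratios into two parts of size at most $h=\lceil r/2\rceil$. For each part, list the tuples $(l_i)$ of sum at most $k$, with their emissions and costs. Each list has at most $N=\binom{k+h}{h}$ entries.

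Group the second list by the sum of the tuple. Sort each group by emission, and store the cheapest entry of every prefix. Consider an entry of the first list with sum $l$ and emission $e$. Its best completion is the cheapest entry of group $k-l$ with emission at most $Q-e$, and one binary search finds it. Taking the best pair solves (1), which proves the following theorem.

**Theorem 1.** *Shortcut can be solved with $O(kd^2+N(r+\log N))$ arithmetic operations on numbers of polynomial bit length. For fixed $r$, this is $O(kd^2+k^{\lceil r/2\rceil}\log k)$, whatever the number of types.*

For four types, the bound of [1] is $O(k^5d^2)$ and ours is $O(kd^2+k^2\log k)$.

### 3.3 Reduction to $r$-SUM

Fix $r$, and suppose that all data, including $d$ and $k$, are integers of at most $B$ bits. The terms in (1) are costs and emissions of actual routes, so they are integers of $O(B)$ bits.

We turn inequalities into equations by a known scaling argument [13,14]. For nonnegative integers $x_1,\dots,x_r,T$, put
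$$\delta_j=\lfloor T/2^j\rfloor-\sum_i\lceil x_i/2^j\rceil .$$
We claim that $\sum_i x_i\le T$ if and only if $0\le\delta_j\le r$ for some $0\le j\le\lceil\log_2(T+1)\rceil$.

If $\delta_j\ge0$, the inequality clearly holds. Conversely, assume $\delta_0\ge0$. Take the first $j$ with $\delta_j\le r$, which exists because the last $\delta_j$ is nonpositive. If $j>0$, then $\delta_j\ge(\delta_{j-1}-r-1)/2\ge0$. This proves the claim.

Apply the claim to the quota and to a cost bound. The decision version of (1) becomes a disjunction of $O(B^2)$ systems of three equations, each having one term per variable $l_i$. Packing the three equations in a large enough base gives an instance of $r$-SUM with lists of size $k+1$ and numbers of $O(B)$ bits. Binary search finds the optimal cost, and repeatedly halving the lists finds an optimal tuple. We obtain the following.

**Proposition 1.** *If $r$-SUM can be solved in time $n^\theta B^{O(1)}$, then Shortcut with $r$ ratios and integer data can be solved in time $(kd^2+k^\theta)B^{O(1)}$.*

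### 3.4 Perturbed Cost Factors

We now allow any number $t$ of types, with cost factors $c_1,\dots,c_t$. We use an isolation argument in the style of [15,16]. For $0<\varepsilon,\delta<1$, put $S=\lceil tk/\delta\rceil$ and $P=\lceil S/\varepsilon\rceil$. Replace each $c_i$ by $c_i(1+j_i/P)$, where the $j_i$ are independent and uniform in $\{0,\dots,S-1\}$.

The method of Section 3.1 gives the least length $L_i(l)$ of the routes of type $i$ after deleting quantity at most $l$. A *solution* is a tuple $(l_i)$ of sum at most $k$ that respects the quota. The set of solutions does not depend on the perturbation. A dynamic program over the types, storing the least emission for each omitted quantity, tests whether it is empty. Assume it is not, and let OPT be the least perturbed cost.

A **gap** consists of a type $i$ with $c_i>0$ and two consecutive distinct values $x<x'$ of $L_i$. Its width is $W=c_i(x'-x)$. Let $F^-$ and $F^+$ be the least perturbed costs of solutions with $L_i(l_i)\le x$ and $L_i(l_i)\ge x'$, respectively. Call the gap *ambiguous* if both are finite and $|F^+-F^-|<W/(2P)$.

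When both are finite, increasing $j_i$ by one increases $F^+-F^-$ by at least $W/P$. So, with the other draws fixed, at most one value of $j_i$ makes the gap ambiguous. There are at most $tk$ gaps, so with probability at least $1-\delta$ none is ambiguous. In that case, for each gap, all solutions of cost less than $\mathrm{OPT}+W/(2P)$ lie on the same side of it.

The algorithm keeps an interval of allowed lengths for each type, and every optimal solution remains allowed. In each round it takes a widest gap whose two ends are still allowed, say of width $W$. The allowed costs of any type exceed their minimum by at most $2kW$. Round these excesses down to multiples of $W/(2Pt)$, so that their total takes $O(kPt^2)$ values.

Adding this total to the state of the dynamic program, we find an allowed solution of least rounded total. Its cost is less than $\mathrm{OPT}+W/(2P)$, so we can discard the side of the gap that it does not use. After at most $tk$ rounds no gap remains. All allowed solutions then have the same cost, and the dynamic program returns one of them.

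**Theorem 2.** *For any instance, the perturbation above multiplies each cost factor by a number in $[1,1+\varepsilon]$. With probability at least $1-\delta$, the perturbed instance is solved exactly in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$. The degree of the polynomial does not depend on the fleet.*

## 4 Classification Results

In the worst case, the hypothesis of Theorem 1 cannot be weakened by any other restriction on the factors.

**Theorem 3.** *Let $\mathcal F$ be a recursively enumerable family of catalogues.*

1. *If the members of $\mathcal F$ have a bounded number of ratios, then Shortcut$(\mathcal F)$ is solvable in polynomial time.*
2. *Otherwise, Shortcut$(\mathcal F)$ is W[1]-hard parameterized by $t$. This holds even with one vehicle per type, unit quantities, and all destinations on a half-line starting at the hub.*

*Hence, if $\mathrm{FPT}\neq\mathrm W[1]$, polynomial-time solvability, fixed-parameter tractability in $t$, and boundedness of the number of ratios are equivalent.*

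Part 1 follows from Theorem 1, and part 2 is proved in Appendix A.3. For example, the catalogues $\{(1,1),(2,2),\dots,(t,t)\}$ are easy, while the catalogues $\{(1,1),(1,2),\dots,(1,t)\}$ are hard. Thus adding the size of the factors to the parameter does not help. There is no conflict with Theorem 2, since the hard routes are built after the factors are known.

We can also locate the exponent. Let $\sigma(m)$ be the infimum of the $\theta$ such that $m$-SUM is solvable in time $n^\theta B^{O(1)}$. Let $\tau(t)$ be the infimum of the $\theta\ge3$ such that Shortcut with at most $t$ types, unit quantities and $B$-bit integer data is solvable in time $d^\theta B^{O(1)}$.

**Theorem 4.** *For every $t\ge3$,*
$$\tfrac12\sigma(t)-1\ \le\ \sigma\big(\lfloor (t-1)/2\rfloor\big)\ \le\ \tau(t)\ \le\ \max\{3,\sigma(t)\}.$$

The proof, in Appendix A.4, uses no complexity assumption.

## 5 Discussion

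The worst-case complexity of Shortcut is governed by the number of different trade-offs between cost and emission in the fleet. Vehicles with proportional factors can be treated together, and a few ratios are handled at little more than the price of the dynamic program.

A factor of two in the exponent remains open. Our algorithm has exponent about $t/2$. An exponent $(1/4-\varepsilon)t$ for all large $t$ would improve the meet-in-the-middle exponent of $m$-SUM by a constant factor. Our hard instances also use finely tuned distances and an initial routing that need not be optimal, so they do not predict the difficulty of practical instances.

## A Limits to Exact Algorithms for Shortcut

We reduce from $m$-SUM. Two vehicles of different ratios can together trade cost for emission, provided they are forced to make matching choices. We force $m$ such pairs at once, and each pair selects an entry from one list.

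### A.1 Routes on a Half-Line

A **menu** is a sequence $(l_0,y_0),\dots,(l_n,y_n)$ in $\mathbb Z\times\mathbb Q$ that is strictly increasing in both coordinates.

**Lemma 1.** *Take vehicles of ratios $\rho_0,\dots,\rho_s$, a menu for each, an integer $K$ and rationals $A_e,A_c$. One can build a decision instance of Shortcut for these vehicles, with unit quantities on a half-line, that is positive exactly when some choice of a pair $(l^i,y^i)$ from each menu satisfies*
$$\sum_i l^i\le K,\qquad\sum_i(1-\rho_i)y^i\ge A_e,\qquad\sum_i\rho_iy^i\ge A_c.\tag{2}$$
*A menu $(l_0,y_0),\dots,(l_n,y_n)$ contributes $l_n-l_0$ destinations.*

*Proof.* Translate each menu so that it starts at $(0,0)$, and adjust $K,A_e,A_c$ accordingly. For a vehicle of weight $w$ and each $j\in[n]$, place a group of $l_j-l_{j-1}$ destinations at the point $(y_n-y_{j-1})/(2w)$. Group 1 is the farthest from the hub. The vehicle visits its destinations by increasing distance and returns.

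The length of a subroute is twice the distance to its farthest remaining point. Let $j\ge0$ be largest such that groups $1,\dots,j$ are entirely deleted. The weighted length is then $y_n-y_j$, a saving of $y_j$. The quantity deleted is at least $l_j$, and equality can be attained. It remains to set $k=K$, $Q=\mathrm{em}(R)-A_e$ and $C=\mathrm{cost}(R)-A_c$. ∎

### A.2 Coupling Vehicles

Let $\rho_0,\dots,\rho_s$ be distinct ratios with $s\ge2m$, and put $\alpha_i=\rho_i-\rho_0$. An **$m$-coupler** for these ratios consists of:

- an even integer $\beta\ge2$ and a rational $b$;
- a positive vector $z\in\mathbb Q^p$ with $z_{j+1}\ge\beta z_j$ for all $j<p$;
- nonempty finite sets $U_1,\dots,U_s\subseteq\mathbb Z_{\ge0}^p$, where $U_1=\dots=U_{2m}=U$ and $|U|\ge2$.

It must satisfy two conditions.

**(C1)** For all choices $u_i\in U_i$, every coordinate of $u_1+\dots+u_s$ is less than $\beta/2$.

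**(C2)** A tuple $(u_1,\dots,u_{2m})\in U^{2m}$ extends to a tuple in $U_1\times\dots\times U_s$ with
$$\sum_{i=1}^s\alpha_i\langle z,u_i\rangle=b$$
if and only if $u_a=u_{m+a}$ for every $a\in[m]$.

The **expansion** of the coupler is $\gamma=p\log\beta/\log|U|$.

**Lemma 2.** *Suppose that the ratios of $s+1$ vehicles have an $m$-coupler of expansion $\gamma$. Then $m$-SUM reduces to Shortcut for these vehicles, with unit quantities on a half-line, in time $c\,n^{2\gamma}(B+\log n)^{O(1)}$. The instance has at most $cn^\gamma$ destinations, and its distances and bounds are integers of at most $c(B+\log n)$ bits. Here $c$ is computable from the coupler and the factors, and the exponent $O(1)$ is absolute.*

*Proof.* **Enlarging the coupler.** Let $\Delta$ be the finite set of values taken by $\sum_i\alpha_i\langle z,u_i\rangle-b$. By (C2), it has a nonzero element. Fix an integer
$$Z\ge\max\Big\{\frac{\beta z_p}{z_1},\ 1+\frac{\max_{\delta\in\Delta}|\delta|}{\min_{\delta\in\Delta\setminus\{0\}}|\delta|}\Big\}.$$
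A finite sum $\sum_j\delta_jZ^j$ with $\delta_j\in\Delta$ vanishes only if all $\delta_j$ do, since otherwise its highest nonzero term outweighs the rest.

Let $h\ge1$ be least with $|U|^h\ge n$. Replace each $U_i$ by $U_i^h$, replace $z$ by $(z,Zz,\dots,Z^{h-1}z)$, and multiply $b$ by $1+Z+\dots+Z^{h-1}$. The new equation holds exactly when the old one holds in each of the $h$ blocks. So we again have a coupler, for which we keep the same notation. Now $|U|\ge n$ and $\beta^p=|U|^\gamma=O(n^\gamma)$. Throughout this proof, implied constants depend only on the original coupler and the factors.

**Encoding vectors as quantities.** Define the linear maps
$$\ell(u)=\sum_{j=1}^pu[j]\,\beta^{j-1},\qquad\varphi(u)=\langle z,u\rangle .$$
We have $(\beta-1)(z_1+\dots+z_{j-1})<z_j$. Hence both maps are strictly increasing on $\{0,\dots,\beta-1\}^p$ for the lexicographic order in which the last coordinate is most significant.

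Vehicle $0$ absorbs the unused quantity. Put $U_0=\{0,\dots,\beta/2-1\}^p$ and $\kappa=(\beta/2-1,\dots,\beta/2-1)$. By (C1), all coordinates of $u_0+\dots+u_s$ are less than $\beta$. Therefore
$$\sum_{i=0}^s\ell(u_i)\le\ell(\kappa)\quad\Longrightarrow\quad\sum_{i=0}^s\varphi(u_i)\le\varphi(\kappa).\tag{3}$$

**Encoding the lists.** For $a\in[m]$, choose a surjection $x_a$ from $U$ onto the $a$-th list. Define
$$g_a(u)=\frac{x_a(u)}{\rho_a-\rho_{m+a}},\qquad g_{m+a}(u)=-g_a(u),$$
and let $g_i=0$ for the other vehicles. Whenever $u_a=u_{m+a}$ for all $a$, writing $X=\sum_ax_a(u_a)$, we have
$$\sum_i\rho_ig_i(u_i)=X,\qquad\sum_i(1-\rho_i)g_i(u_i)=-X.\tag{4}$$

Let $H$ be the least common denominator of $b$, all $z_j$ and all $\rho_iz_j$. Let $G$ be the least integer larger than every $|g_i(u)|$, and put $\eta=1/((s+1)HG)$. Give vehicle $i$ the pairs
$$\big(\ell(u),\ \varphi(u)+\eta g_i(u)\big),\qquad u\in U_i.$$
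Distinct values of $\varphi$ differ by at least $1/H$, and $|\eta g_i(u)|<1/(3H)$. So these pairs, sorted by $\ell$, form a menu. Apply Lemma 1 with
$$K=\ell(\kappa),\qquad A_c=\rho_0\varphi(\kappa)+b,\qquad A_e=\varphi(\kappa)-A_c.$$
For a choice $(u_0,\dots,u_s)$, write $P_c=\sum_i\rho_i\varphi(u_i)$ and $P_e=\sum_i(1-\rho_i)\varphi(u_i)$.

**From a zero sum to a subrouting.** Choose $u_a=u_{m+a}$ so that $X=0$, and extend this tuple by (C2). Set $u_0=\kappa-\sum_{i\ge1}u_i$, which lies in $U_0$ by (C1). Then $\sum_i\ell(u_i)=K$, $P_c=A_c$ and $P_e=A_e$. By (4), all three constraints of (2) hold with equality.

**From a subrouting to a zero sum.** Suppose that $(u_0,\dots,u_s)$ satisfies (2). The terms involving $\eta$ contribute less than $1/H$ in absolute value to each constraint. The numbers $P_c-A_c$ and $P_e-A_e$ are multiples of $1/H$, so both are nonnegative.

Their sum is $\sum_i\varphi(u_i)-\varphi(\kappa)$, which is nonpositive by (3). Hence both are zero, and
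$$\sum_{i\ge1}\alpha_i\varphi(u_i)=P_c-\rho_0\varphi(\kappa)=b.$$
By (C2), $u_a=u_{m+a}$ for all $a$. By (4), the last two constraints of (2) now read $-\eta X\ge0$ and $\eta X\ge0$. Thus $X=0$.

**Size.** Each vehicle has fewer than $\beta^p=O(n^\gamma)$ destinations. Since $Z$ is a fixed integer, $H=O(1)$ and $Z^h$ has $O(1+\log n)$ bits. All positions and bounds can therefore be written with $O(B+\log n)$ bits over one common denominator. Multiply the distances, $Q$ and $C$ by this denominator. Writing the distance matrix dominates the running time. ∎

### A.3 Hardness for Unboundedly Many Ratios

To prove Theorem 3, we must find a coupler among ratios that we do not choose, and its expansion must not grow with $m$. We first extract a rapidly growing sequence, an elementary case of the Ramsey phenomena studied in [17]. We then reuse its terms as the coordinates of $z$, so that products coincide in pairs. Making products of coefficients coincide is an idea from real interference alignment [18].

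**Lemma 3.** *In any set of more than $(32m^2)^{16m^3}$ ratios, one can effectively find $4m+1$ ratios and an $m$-coupler for them of expansion $4$.*

*Proof.* Put $M=4m$, $\beta=M^2$ and $L=8m^3$. Call positive numbers *$\mu$-separated* if any two of them differ by a factor of at least $\mu$.

**Separated distances.** Let $S_0$ be the given set, which we may take finite, so that $|S_0|>(2\beta)^{2L}$. Given $S_j$, cut its convex hull into $2\beta$ equal intervals, and let $S_{j+1}$ consist of its points in a most populated one. Then $|S_j|\ge2$ for all $j\le2L$.

Choose $\rho_0\in S_{2L}$. For $0\le j<2L$, take a point of $S_j$ farthest from $\rho_0$, at distance $e_j$. We have $\operatorname{diam}(S_j)/2\le e_j\le\operatorname{diam}(S_j)$, and so $0<e_{j+1}\le e_j/\beta$. At least $L$ of these points lie on the same side of $\rho_0$. We thus have a sign $\xi=\pm1$ and a $\beta$-separated set $\Lambda$ of size $L$ such that $\rho_0+\xi\lambda\in S_0$ for all $\lambda\in\Lambda$.

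**Separated products.** Let $I=[2m]$ and $J=\{2m+1,\dots,4m\}$. We choose distinct $\lambda_1,\dots,\lambda_{4m}\in\Lambda$ so that the $4m^2$ products $\lambda_i\lambda_j$, with $(i,j)\in I\times J$, are $M$-separated.

Choose the $\lambda_i$ for $i\in I$ arbitrarily, and then the $\lambda_j$ for $j\in J$ one at a time. Products with the same $j$ are automatically separated. For $i,i'\in I$ and an earlier $j'\in J$, the new value $\lambda_j$ must avoid the open interval $(\omega/M,\,\omega M)$, where $\omega=\lambda_{i'}\lambda_{j'}/\lambda_i$. Since $M^2=\beta$, this interval contains at most one element of $\Lambda$. Counting the values already used, at most
$$(2m)^2(2m-1)+4m-1<L$$
values are excluded, so a choice exists. Set $\rho_i=\rho_0+\xi\lambda_i$, which gives $\alpha_i=\xi\lambda_i$.

**The coupler.** Take $s=p=4m$. Index the coordinates by $I\cup J$, ordered by increasing $\lambda_j$, and let the coordinate of $z$ indexed by $j$ be $\lambda_j$. The growth condition on $z$ holds because $\Lambda$ is $\beta$-separated. All vectors below have entries in $\{0,\dots,M-1\}$.

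- For $i\in I$, the set $U_i=U$ consists of the vectors that vanish on $I$.
- For $j\in J$, the set $U_j$ consists of the vectors $u$ that vanish on $J$ and satisfy $u[a]=u[m+a]$ for all $a\in[m]$.

Each coordinate of $\sum_iu_i$ is at most $2m(M-1)<\beta/2$, which proves (C1).

Put $b=\xi(M-1)\sum_{i\in I,\,j\in J}\lambda_i\lambda_j$. Coordinate $j$ of vehicle $i$ and coordinate $i$ of vehicle $j$ have the same coefficient, so
$$\sum_{i=1}^{4m}\alpha_i\langle z,u_i\rangle-b=\xi\sum_{i\in I,\,j\in J}\lambda_i\lambda_j\big(u_i[j]+u_j[i]-(M-1)\big).$$
The expressions in parentheses are integers of absolute value at most $M-1$, and the products are $M$-separated. If some term is nonzero, the nonzero term with the largest product outweighs all the others together. Hence the sum vanishes exactly when
$$u_i[j]=M-1-u_j[i]\qquad\text{for all }(i,j)\in I\times J.\tag{5}$$

If (5) holds, then $u_j[a]=u_j[m+a]$ gives $u_a[j]=u_{m+a}[j]$ for every $j\in J$, so $u_a=u_{m+a}$. Conversely, if $u_a=u_{m+a}$ for all $a$, then (5) defines vectors $u_j\in U_j$. This proves (C2).

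Finally, $|U|=M^{2m}$ and $\beta^p=M^{8m}$, so $\gamma=4$. ∎

*Proof of Theorem 3, part 2.* We first recall why our list version of $m$-SUM is W[1]-hard. To find a clique of size $h$ in a graph on $[n]$, make a list for each pair $a<a'$ in $[h]$. Its entries correspond to the ordered pairs of adjacent vertices, proposed as images of $a$ and $a'$. Two lists agree on a shared index when the difference of their proposals is zero. These differences have absolute value less than $n$. Multiplying them by distinct powers of $n$ and adding gives one equivalent equation, with one term per list.

Now take an instance of $m$-SUM. Enumerate $\mathcal F$ until a catalogue $F$ with more than $(32m^2)^{16m^3}$ ratios appears, and take one vehicle of each type in $F$. Lemma 3 gives a coupler for $4m+1$ of these vehicles. Apply Lemma 2 to them, and give the other vehicles empty routes.

The catalogue and the coupler are computed from $m$ alone. So $t=|F|$ is a computable function of $m$, and the reduction takes time $f(m)\,n^8(B+\log n)^{O(1)}$ for a computable $f$. It is therefore a parameterized reduction. ∎

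### A.4 Bounds on the Exponent

*Proof of Theorem 4.* With unit quantities we have $k\le d$. Since $r\le t$ and $\sigma$ is nondecreasing, the last inequality follows from Proposition 1.

Let $m=\lfloor(t-1)/2\rfloor$, so that $2m+1\le t\le2m+2$. To solve $t$-SUM, try all entries of the at most two lists beyond the first $2m$, and merge the first $2m$ lists in pairs. This gives at most $n^2$ instances of $m$-SUM with lists of size at most $n^2$. Hence $\sigma(t)\le2\sigma(m)+2$, which is the first inequality.

For the middle inequality, fix an integer $M\ge2$. Take $2m+1$ vehicles with ratios
$$\rho_0=\tfrac12,\qquad\rho_a=\tfrac12(1+M^{-a}),\qquad\rho_{m+a}=\tfrac12(1-M^{-a})\qquad(a\in[m]).$$
Give them weight $2M^m$, so that their factors are integers. Set $s=2m$, $p=1$, $z=1$, $b=0$, $U=\{0,\dots,M-1\}$ and $\beta=4mM$.

Condition (C1) is immediate. The equation in (C2) reads $\sum_aM^{-a}(u_a-u_{m+a})=0$, which holds exactly when all the differences vanish. We thus have a coupler of expansion $\gamma=1+\log(4m)/\log M$.

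By Lemma 2, an algorithm of exponent $\theta\ge3$ for this fleet solves $m$-SUM in time $n^{\gamma\theta}(B+\log n)^{O(1)}$. Therefore $\sigma(m)\le\gamma\,\tau(t)$. Letting $M$ tend to infinity gives $\sigma(m)\le\tau(t)$. ∎
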